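# Intrinsic and ambient dimension in sliding windows: the optimal memory exponent for Euclidean diameter estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**
In this paper we study the memory needed to estimate the diameter of a sliding window within a factor $1+\epsilon$. The points lie in $\mathbb R^d$, with $d$ fixed, and have intrinsic dimension $D\in[1,d]$: those in any ball of radius $R$ are covered by $O((R/r)^D)$ balls of radius $r\le R$. The memory of known algorithms grows as $\epsilon^{-D}$ or as $\epsilon^{-(d+1)/2}$. We show that the optimal growth for randomized algorithms is $\epsilon^{-\varphi(d,D)}$, up to a factor polylogarithmic in $1/\epsilon$. The exponent $\varphi$ is explicit, and it is smaller than both known ones whenever $1<D<d$. For instance, $\varphi(d,2)=2-2^{1-d}$. Specifically, for small $\epsilon$ and sufficiently large aspect ratio $\alpha$ and window length $N$, we prove a lower bound of $\Omega(\epsilon^{-\varphi}\log\alpha\log N)$ bits. We also give an algorithm which never errs, is oblivious to $D$ and $\alpha$, and attains the exponent $\varphi$ in expectation. In contrast, we show that the exponent $D$ cannot be lowered for $(1+\epsilon)$-estimation of the $k$-center radius with centers taken from the window.

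**Keywords** Diameter estimation · K-center · Sliding window model · Doubling dimension · Lower bounds · Convexified packing

## 1 Introduction

Data streams are often too large to be stored, and in many applications only their recent portion is relevant. The *sliding window model* [6] formalizes this scenario by asking for statistics of the last $N$ items, using memory much smaller than $N$. When the items are points, the required memory depends heavily on their dimensionality. Euclidean data have two dimensionalities: the number $d$ of coordinates, and an intrinsic dimension $D$, which can be much smaller.

In this paper we determine how these two quantities jointly affect the problem of estimating the diameter $\Delta_W$ of the current window $W$ within a factor $1+\epsilon$. Pellizzoni, Pietracaprina and Pucci [15] solve this problem in any metric space, through a coreset whose size grows as $\epsilon^{-D}$. They ask whether other techniques, such as randomization, can reduce the dependence on $D$. All of their experiments are on Euclidean data, including low-dimensional subsets of a larger space. For Euclidean data we show that the exponent can be reduced, and we establish exactly by how much.

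### 1.1 Related work

For general metrics, Cohen-Addad et al. [5] give a $(3+\epsilon)$-approximation to the diameter which stores $O(\epsilon^{-1}\log\alpha)$ points, where $\alpha$ is the aspect ratio. They also show that, with oracle access to distances, ratios below 3 need memory polynomial in $N$. For $k$-center, the analogous threshold was recently shown to be 4 [10]. In doubling metrics, the coresets of [15] have $O(k\epsilon^{-D}\log\alpha)$ points for constant $D$. They yield a $(2+\epsilon)$-approximation for $k$-center in polynomial time, a $(1+\epsilon)$-approximation by exhaustive search and, with $k=1$, a $(1+\epsilon)$-approximation to the diameter. For $k$-center with $z$ outliers, de Berg et al. [7] prove an $\Omega(kz\epsilon^{-d}\log\alpha)$ lower bound for deterministic $(1+\epsilon)$-approximation under the $L_\infty$ distance.

For the Euclidean diameter, the first sliding window algorithm is due to Feigenbaum et al. [9], who also prove a lower bound of $\Omega(\epsilon^{-1}\log\alpha\log N)$ bits on the line, for large $N$. Chan and Sadjad [4] reduce the memory to $O(\epsilon^{-(d+1)/2}\log(\alpha/\epsilon))$ points. To the best of our knowledge, the best exponent available for our problem is therefore $\min\{D,(d+1)/2\}$. The effect of fractal dimension on the running time of Euclidean problems is studied in [16].

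Our proofs use several earlier ideas. The sequences at the core of the analysis define the *convexified packing numbers* of Artstein et al. [1]. Counting on an outer parallel body goes back to Dudley [8] and to Bronshteyn and Ivanov [3], and trading the size of a cap against that of its dual is a technique of Arya et al. [2]. Geometrically or exponentially distributed radii are used for graph decompositions in [12,14], and scans from the newest point to the oldest are used in [10]. Encoding information in arrival times is standard in sliding window lower bounds [6,9].

### 1.2 Our contribution

Fix an integer $d\ge2$ and a real $D\in[1,d]$. In Sect. 2 we define an exponent $\varphi=\varphi(d,D)$ through a max-min formula. For integer $D\geq 2$ it equals

$$\varphi=D-\frac{2(D-1)-r}{2^{q+1}},$$

where $q$ and $r$ are the quotient and the remainder of $d-1$ divided by $D-1$. Our results are the following.

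- Every randomized algorithm which estimates $\Delta_W$ within $1+\epsilon$ on streams of intrinsic dimension $D$ in $\mathbb R^d$ needs $\Omega(\epsilon^{-\varphi}\log\alpha\log N)$ bits, for small $\epsilon$ and sufficiently large $\alpha$ and $N$. (See Theorem 1.)
- A randomized algorithm always returns such an estimate and, on every fixed stream, stores $O(\epsilon^{-\varphi}\log^{D+3}(1/\epsilon)\log(\alpha_W/\epsilon))$ points in expectation. Here $D$ and the aspect ratio $\alpha_W$ refer to the current window and are unknown to the algorithm. (See Theorem 4.)
- In a similar range of parameters, estimating the $k$-center radius within $1+\epsilon$, with centers taken from $W$, needs $\Omega(k\epsilon^{-D}\log\alpha\log N)$ bits. For this task, neither randomization nor Euclidean structure improves on the coresets of [15]. (See Theorem 2.)

The first two results also hold for the radius of the smallest enclosing ball. Some values of the exponent are listed below.

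| $(d,D)$ | $(3,2)$ | $(4,2)$ | $(4,3)$ | $(5,3)$ | $(2D-1,D)$, integer $D$ |
|---|---|---|---|---|---|
| Best of [4,15] | $2$ | $2$ | $5/2$ | $3$ | $D$ |
| Optimal exponent $\varphi$ | $7/4$ | $15/8$ | $9/4$ | $5/2$ | $(3D+1)/4$ |

At $d=D$ we recover the exponent of [4]. For integer $D$, every $D-1$ additional coordinates halve the saving over [15]. For every $D$, the saving tends to zero as $d$ grows.

We remark on the scope of these results. Intrinsic dimension is measured by a covering exponent, up to a multiplicative constant (Definition 1). Such a bound is the only consequence of the doubling dimension used in [15], and our upper bound applies with $D$ equal to the doubling dimension, clipped to $[1,d]$. Our hard streams have covering exponent $D$, but their doubling dimension in the strict sense may be a larger constant. Also, our algorithm targets memory only, and its update time is quadratic in the number of stored points, whereas that of [15] is linear.

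### 1.3 Organization of the paper

Section 2 introduces the model and the exponent $\varphi$. Section 3 proves the lower bounds. Section 4 presents and analyzes the matching algorithm. Section 5 closes with some open problems.

## 2 Preliminaries

A stream is a sequence of points of $\mathbb R^d$, one per time step, in which a location may occur repeatedly. The window $W=W_t$ consists of the last $N$ arrivals at time $t$. The *aspect ratio* of a pointset is the ratio between its largest and smallest positive distances, and is 1 if all points coincide. We write $\Delta_W$ for the diameter of $W$, $\mathrm{rad}_W$ for the radius of its smallest enclosing ball, and $\mathrm{OPT}_{k,W}$ for the least radius of $k$ balls centered at points of $W$ which cover $W$. A *$(1+\epsilon)$-estimate* of a quantity $x$ is a value in $[x/(1+\epsilon),x]$.

Streams are fixed independently of the algorithm's random bits. Logarithms are in base 2, $x_+=\max\{x,0\}$, and $[L]=\{1,\dots,L\}$. Hidden constants depend only on $d$ and $D$. Throughout, we set
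$$n=d-1,\qquad \kappa=D-1 .$$

**Definition 1** A set $X\subset\mathbb R^d$ is *$(C,D)$-doubling* if, for all $0<r\le R$, the points of $X$ in any ball of radius $R$ can be covered by at most $C(R/r)^D$ balls of radius $r$. A stream is $(C,D)$-doubling if its set of points is.

By repeated halving, a set of doubling dimension $D$ is $(4^D,D)$-doubling. The property is inherited by subsets and scaled copies, and bi-Lipschitz maps affect only $C$.

**Definition 2** For $\tau\in[0,1]$ and $b\in[0,\infty)^n$, let
$$F(\tau,b)=1+\kappa(1-\tau)+\sum_{j=1}^n\min\{b_j,(\tau-b_j)_+\},$$
and define
$$\varphi=\varphi(d,D)=\max_{b\in[0,1/2]^n}\ \min_{\tau\in[0,1]}F(\tau,b).$$

The $j$-th term of the sum is the length of $[b_j,2b_j]\cap[0,\tau]$. Replacing a value $b_j>1/2$ by $1/2$ does not decrease this term, hence $\min_\tau F(\tau,b)\le\varphi$ for all $b\in[0,\infty)^n$. Note also that $\varphi(d,1)=1$.

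**Lemma 1** *For an integer $q\ge0$, let $\varphi_q=D-((q+2)\kappa-n)/2^{q+1}$.*

1. *For every $b\in[0,\infty)^n$ there is $\tau\in\{1,1/2,\dots,2^{-q}\}$ with $F(\tau,b)\le\varphi_q$.*
2. *If $D\ge2$ is an integer, then $\varphi=\varphi_q$ for $q=\lfloor n/\kappa\rfloor$.*
3. *If $1<D<d$, then $1+n\kappa/(n+\kappa)\le\varphi<\min\{D,(d+1)/2\}$.*

*Proof* Let $\lambda=2^{-q-1}$. Choose $\tau=2^{i+1}\lambda$ with probability $2^{-i-1}$ for $0\le i<q$, and $\tau=1$ with probability $2^{-q}$. Then $\mathbb E[\tau]=(q+2)\lambda$. Moreover, for every $i\in\mathbb Z$ and $t\in(2^i\lambda,2^{i+1}\lambda]$ we have $\Pr[\tau\ge t]\le2^{-i}$. If $b_j$ lies in this interval, the $j$-th term of $F$ has expectation
$$\int_{b_j}^{2b_j}\Pr[\tau\ge t]\,dt\le2^{-i}(2^{i+1}\lambda-b_j)+2^{-i-1}(2b_j-2^{i+1}\lambda)=\lambda .$$
If $b_j=0$ the term vanishes. Thus $\mathbb E[F(\tau,b)]\le D-\kappa(q+2)\lambda+n\lambda=\varphi_q$, which proves Part 1.

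For Part 2, take $b_j=2^{-\lceil j/\kappa\rceil}$, so that $1+\sum_jb_j=\varphi_q$. The intervals $(b_j,2b_j]\subseteq[0,1]$ cover each point at most $\kappa$ times, so their total length to the right of $\tau$ is at most $\kappa(1-\tau)$. Hence $F(\tau,b)\ge\varphi_q$ for all $\tau$.

For Part 3, we have $\varphi\le\varphi_1=1+(n+\kappa)/4<(d+1)/2$, and $\varphi\le\varphi_q<D$ for large $q$. Finally, set all $b_j$ equal to $a=\kappa/(n+\kappa)$. Then $F\ge1+\kappa(1-a)=1+na$ for $\tau\le a$, $F$ is nondecreasing on $[a,2a]$, and $F\ge1+na$ for $\tau\ge2a$. □

## 3 Lower bounds

In this section an algorithm is *correct* on a stream if, at each time, it returns a $(1+\epsilon)$-estimate with probability at least $2/3$. We charge only for the bits retained between steps. The parameters, the current time and a read-only random string are available for free.

### 3.1 Tools

The first lemma is an instance of the standard augmented indexing argument.

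**Lemma 2** *Let $\Phi$ be a nonnegative function of finite pointsets, and let $o,z_1,\dots,z_m$ be points. Suppose that for each $i$ there is a set $Q_i$ of at most $m$ points such that the values of $\Phi$ on*
$$V_i=\{o,z_{i+1},\dots,z_m\}\cup Q_i\qquad\text{and}\qquad V_i\cup\{z_i\}$$
*differ by a factor larger than $1+\epsilon$. Let $N\ge36m^2$. Then any algorithm which is correct for $\Phi$ on all streams drawn from one of the sets $\{o,z_1,\dots,z_m\}\cup Q_i$ uses $\Omega(m\log N)$ bits, in expectation, on one of these streams.*

*Proof* Let $B=2^w$ be the largest power of two with $(m+2)B\le N$. Then $B\ge N/(6m)\ge\sqrt N\ge m$. Draw $a_1,\dots,a_m$ independently and uniformly from $\{0,\dots,B-1\}$. Among the first $N$ arrivals, place $z_i$ at time $iB+a_i+1$, and place $o$ at all other times. Let $\Sigma$ be the memory state at time $N$.

Given $i$ and $a\in\{0,\dots,B-1\}$, continue with $iB+a$ arrivals, consisting of copies of $o$ followed by $Q_i$. The window now starts at time $iB+a+1$. Its pointset is $V_i\cup\{z_i\}$ if $a_i\ge a$, and $V_i$ otherwise. The estimate therefore decides whether $a_i\ge a$, with probability at least $2/3$.

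One such comparison determines a bit of $a_i$ from the more significant ones. By Fano's inequality, each of the $mw$ input bits has entropy at most $0.92$ conditioned on the preceding bits, on $\Sigma$ and on the random string. By the chain rule, $\Sigma$ has entropy at least $0.08\,mw$. A binary string of expected length $\ell$ has entropy at most $2\ell+2$, and the lemma follows. □

Our pointsets are built by selecting binary digits. For $T\subseteq[L]$, let
$$Y(T)=\Big\{\sum_{t\in T}\beta_t2^{-t}:\ \beta_t\in\{0,1\}\Big\}.$$

**Lemma 3**

1. *If $T_1,\dots,T_d\subseteq[L]$ satisfy $\sum_j|T_j\cap I|\le D|I|+d$ for every set $I$ of consecutive integers, then $Y(T_1)\times\dots\times Y(T_d)$ is $(O(1),D)$-doubling.*
2. *Let $X$ be $(O(1),D)$-doubling, with $|x|=\Theta(1)$ for all $x\in X$, and let $\rho\in(0,1)$ be a constant. Then $\{0\}\cup\bigcup_{\lambda\ge0}\rho^\lambda X$ is $(O(1),D)$-doubling.*

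*Proof* In Part 1, a half-open dyadic cube of side $2^{-a}$ contains at most $2^{D(a'-a)+d}$ occupied dyadic cubes of side $2^{-a'}\le2^{-a}$. Moreover, a ball meets $O(1)$ dyadic cubes of comparable size.

For Part 2, consider a ball $B(p,R)$ and $r\le R$. If $|p|\ge2R$, all norms in the ball are within a factor 3, so it meets $O(1)$ copies of $X$. Otherwise, it meets only copies with $\rho^\lambda=O(R)$. Those not contained in $B(0,r)$ have $\rho^\lambda=\Omega(r)$, and each is covered by $O((\rho^\lambda/r)^D)$ balls of radius $r$. These numbers add up to $O((R/r)^D)$. □

### 3.2 Diameter estimation

We construct many points, each of which protrudes from the convex hull of the later ones. They lie on vertical translates of the graph of a convex function, defined on a product of digit sets. The doubling condition limits how many coordinates may share a digit position. Convexity requires that a coordinate with many digits use only the most significant positions. The next lemma meets both constraints.

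**Lemma 4** *For every $L\ge1$ there are $T_1,\dots,T_n\subseteq[L]$ such that:*

1. *$\sum_j|T_j\cap I|\le\kappa|I|+n$ for every set $I$ of consecutive integers;*
2. *$t\le L-|T_j|$ for all $j$ and $t\in T_j$;*
3. *$(\varphi-1)L-2n\le\sum_j|T_j|\le\kappa L$.*

*Proof* Let $b$ attain the maximum in Definition 2, and let $B_j=\lfloor b_jL\rfloor$. Build a flow network with a node for each coordinate $j\in[n]$ and for each position $t\in[L]$. It has an arc of capacity $B_j$ from the source to $j$, an arc of capacity 1 from $j$ to every $t\le L-B_j$, and an arc of capacity $\kappa$ from every $t$ to the sink.

A cut with $(1-\tau)L$ positions on the source side has capacity at least
$$\kappa(1-\tau)L+\sum_j\min\{B_j,(\tau L-B_j)_+\}\ \ge\ (F(\tau,b)-1)L-n .$$
Hence the value of a maximum (fractional) flow lies between $(\varphi-1)L-n$ and $\kappa L$. Let $R_j(t)$ be the flow from $j$ to the positions up to $t$, and put
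$$T_j=\{t:\lfloor R_j(t)\rfloor>\lfloor R_j(t-1)\rfloor\}.$$
The increments of $R_j$ are at most 1, so $|T_j\cap I|$ is within 1 of the flow from $j$ to $I$, and $|T_j|=\lfloor R_j(L)\rfloor\le B_j$. This gives Parts 1 and 3. Part 2 holds because $t\in T_j$ implies $t\le L-B_j$. □

For example, when $d=3$ and $D=2$, one can give the first $L/2$ positions to $T_1$ and the next $L/4$ to $T_2$. With $L$ digits for the vertical translation, this yields $2^{7L/4}$ points.

**Lemma 5** *Let $L\geq 1$ and $\delta=2^{-L}$. There is an ordered $(O(1),D)$-doubling set $X\subset\delta^2\mathbb Z^d$ with $4^{-n}\delta^{-\varphi}\le|X|\le\delta^{-D}$, and for each $x\in X$ a vector $v_x\in\delta^2\mathbb Z^d$, such that*
$$|x|\le3d,\qquad|v_x|^2\le9d,\qquad\langle x,v_x\rangle\le-1 .$$
*Moreover, with $A=32d^2$, every $x'\in X$ following $x$ satisfies*
$$\langle x'-x,v_x\rangle\ge\delta/2\qquad\text{and}\qquad|x'-x|^2\le A\langle x'-x,v_x\rangle. \tag{1}$$

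*Proof* Take the sets of Lemma 4. Fix $j$, let $M=2^{|T_j|}$, and list $Y(T_j)$ as $0=a_1<\dots<a_M$. By Part 2 of that lemma, all gaps are multiples of $M\delta$. Define
$$f_j(a_1)=0,\qquad f_j(a_{i+1})=f_j(a_i)+\frac iM(a_{i+1}-a_i),\qquad g_j(a_i)=\frac{i-1/2}{M}.$$
The slopes of $f_j$ are at least $i/M$ to the right of $a_i$ and at most $(i-1)/M$ to its left. Thus, for distinct $a,a'\in Y(T_j)$,
$$f_j(a')-f_j(a)-g_j(a)(a'-a)\ge\frac{|a'-a|}{2M}\ge\frac\delta2 .$$

On $Y=\prod_{j\le n}Y(T_j)$, let $f(y)=|y|^2+\sum_jf_j(y_j)$ and $g(y)=2y+(g_j(y_j))_{j\le n}$. Then $0\le f\le2n$, the function $f$ is $3\sqrt n$-Lipschitz, $g(y)\in[0,3]^n$, and
$$f(y')-f(y)-\langle g(y),y'-y\rangle\ge|y'-y|^2+\delta/2\qquad\text{for }y'\ne y. \tag{2}$$

Let $X$ consist of the points
$$x=(y,\ f(y)+h-2),\qquad y\in Y,\quad h\in Y([L]),$$
ordered by nondecreasing $h$, and let $v_x=(-g(y),1)$. The set $X$ is a bi-Lipschitz image of $Y\times Y([L])$, so it is $(O(1),D)$-doubling by Lemma 3. Its size follows from Lemma 4. The bounds on the norms and the membership in $\delta^2\mathbb Z^d$ follow from the definitions. Taking $y'=0$ in (2) gives $f(y)\le\langle g(y),y\rangle$, which also holds for $y=0$. Hence $\langle x,v_x\rangle\le h-2\le-1$.

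Now let $x'$, with parameters $(y',h')$, follow $x$. Then $\xi=\langle x'-x,v_x\rangle$ equals the left side of (2) plus $h'-h\ge0$. Either $y'\ne y$ or $h'-h\ge\delta$, so $\xi\ge\delta/2$. Also $\xi\ge|y'-y|^2+(h'-h)$, whence
$$|x'-x|^2\le(1+18n)|y'-y|^2+2(h'-h)^2\le A\xi .$$
□

We can now state the main lower bound.

**Theorem 1** *For every $d\ge2$ and $D\in[1,d]$ there are constants $C,\epsilon_0>0$ for which the following holds. Let $0<\epsilon\le\epsilon_0$, $\alpha\ge\epsilon^{-3}$ and $N\ge36(\epsilon^{-D}\log\alpha)^2$. Any randomized algorithm which is correct for $\Delta_W$ on all $(C,D)$-doubling streams in $\mathbb R^d$ of aspect ratio at most $\alpha$ uses*
$$\Omega\big(\epsilon^{-\varphi(d,D)}\log\alpha\,\log N\big)$$
*bits, in expectation, on one of them. The same holds for $\mathrm{rad}_W$.*

*Proof* Apply Lemma 5 with $\delta$ the smallest power of two such that $\delta\ge72dA\epsilon$. Let $\rho$ be the largest power of two not exceeding $1/(18d^2)$, and let $J=\lfloor\frac14\log_{1/\rho}\alpha\rfloor$. Let $z_1,\dots,z_m$ list $X,\rho X,\dots,\rho^{J-1}X$, in this order, and let $o$ be the origin. For small $\epsilon_0$ we have $m=\Omega(\epsilon^{-\varphi}\log\alpha)$ and $m\le\epsilon^{-D}\log\alpha$. For $z_i=\rho^\lambda x$, set
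$$Q_i=\{\rho^\lambda(x+2Av_x)\}.$$

To verify the hypothesis of Lemma 2, rescale by $\rho^{-\lambda}$, so that $z_i=x$, and write $v=v_x$. We claim that (1) holds for all $x'\in\{o,z_{i+1},\dots,z_m\}$. For points of the same copy this is Lemma 5. The others have $|x'|\le3d\rho$, so $|\langle x',v\rangle|\le1/2$. Hence $\langle x'-x,v\rangle\ge1/2$, while $|x'-x|^2\le16d^2=A/2$, and the claim follows.

Let $\zeta=\delta/(72d)$ and $c=x+(A+\zeta)v$. By (1), and since $4\zeta|v|^2\le\delta/2$,
$$\begin{aligned}|x'-c|^2&=|x'-x|^2-2(A+\zeta)\langle x'-x,v\rangle+(A+\zeta)^2|v|^2\\&\le-A\delta/2+(A+\zeta)^2|v|^2\ \le\ (A-\zeta)^2|v|^2 .\end{aligned}$$
The point $x+2Av$ is at distance exactly $(A-\zeta)|v|$ from $c$. So $V_i$ lies in a ball of radius $(A-\zeta)|v|$, whereas $V_i\cup\{z_i\}$ has two points at distance $2A|v|$. Both the diameter and the enclosing radius thus change by a factor of at least $A/(A-\zeta)>1+\epsilon$.

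It remains to check that the streams are admissible. Lemma 5 gives $1/(3\sqrt d)\le|x|\le3d$ on $X$, so each stream is $(O(1),D)$-doubling by Lemma 3, the point of $Q_i$ adding at most 1 to the constant. All points have norm $O(1)$ and lie in $\delta^2\rho^J\mathbb Z^d$. The aspect ratio is therefore $O(\epsilon^{-2}\alpha^{1/4})=O(\alpha^{11/12})$, which is at most $\alpha$ for small $\epsilon_0$. Lemma 2 now applies. □

### 3.3 K-center problem

When centers must belong to the window, interior points matter as well, and a simpler construction yields the exponent $D$.

**Theorem 2** *For every $d\ge2$ and $D\in[1,d]$ there are constants $C,\epsilon_0>0$ for which the following holds. Let $k\ge1$, $0<\epsilon\le\epsilon_0$, $\alpha\ge(k/\epsilon)^3$ and $N\ge36(k\epsilon^{-D}\log\alpha)^2$. Any randomized algorithm which is correct for $\mathrm{OPT}_{k,W}$ on all $(C,D)$-doubling streams in $\mathbb R^d$ of aspect ratio at most $\alpha$ uses $\Omega(k\epsilon^{-D}\log\alpha\log N)$ bits, in expectation, on one of them.*

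*Proof* Let $\delta=2^{-L}$ be the smallest power of two larger than $4d\epsilon$. Put $T=\{t\in[L]:\lfloor tD/d\rfloor>\lfloor(t-1)D/d\rfloor\}$ and $X=(1,\dots,1)+Y(T)^d$. Then $2^{-d}\delta^{-D}\le|X|\le\delta^{-D}$, and $X$ is $(O(1),D)$-doubling by Lemma 3.

Define *anchors* $a_g=100dg\,e_1$ for $0\le g<k$, where $e_1,\dots,e_d$ is the standard basis. Let $o=a_0$ and $J=\lfloor\frac14\log_4\alpha\rfloor$. Let $z_1,\dots,z_m$ list the points $a_g+4^{-\lambda}x$, with $0\le g<k$, $0\le\lambda<J$ and $x\in X$, by nondecreasing $\lambda$. If $z_i$ has scale $s=4^{-\lambda}$, let $Q_i$ consist of the anchors and the $2d$ points $z_i\pm4ds\,e_j$. For small $\epsilon_0$ we have $|Q_i|\le m$.

The points $z_i,\dots,z_m$ lie in the cubes $a_g+[0,2s]^d$. Hence $z_i$ and the $k-1$ anchors of the other cubes cover $V_i\cup\{z_i\}$ with radius $4ds$.

On the other hand, $V_i$ splits into $k$ groups at mutual distance at least $88d$, so any solution of smaller radius has exactly one center in each group. The center of the group surrounding $z_i$ differs from $z_i$ by at least $\delta s$ in some coordinate $j$. It is then at distance at least $(4d+\delta)s$ from one of $z_i\pm4ds\,e_j$. The two optima thus differ by a factor larger than $1+\epsilon$.

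The aspect ratio is $O(k4^J/\delta)$, hence at most $\alpha$ for small $\epsilon_0$. By Lemma 3, the points around each anchor form an $(O(1),D)$-doubling set, which gives the covering bound for $R\le1$. For $r<1<R$, a ball of radius $R$ meets $O(R)$ groups, so $O(Rr^{-D})$ balls suffice. For $r\ge1$, $O(R/r)$ balls suffice, as all points are within $O(1)$ of a line. Since $D\ge1$, the streams are $(O(1),D)$-doubling, and Lemma 2 applies. □

## 4 A matching algorithm for diameter estimation

In this section we show that the exponent of Theorem 1 is attained. It is natural to discard a point when it is close to the convex hull of the newer ones, but the errors of repeated discards accumulate. We avoid this by replacing each point with a small box of random size, and discarding it only when its box is *contained* in the hull of newer boxes. Containment is transitive, so errors do not accumulate. The random sizes make the survivors protrude by a definite margin, which allows us to count them.

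### 4.1 Algorithm

Let $\epsilon\in(0,1/2]$. Let $\eta\le1/2$ be the largest power of two such that, with $\nu=2/\eta$ and $\Lambda=d\log\nu$,
$$(2\Lambda+1)\sqrt d\,\eta\le\epsilon/16 .$$
Then $\eta=\Theta(\epsilon/\log(1/\epsilon))$. Let $\sigma$ be a sufficiently large constant multiple of $\log\nu$. At the start, the algorithm draws independent hash functions $h_1,\dots,h_\Lambda:\mathbb Z_\nu^d\to\{0,1\}$, each with uniform and $\sigma$-wise independent values. Using polynomials over the field with $\nu^d$ elements, they occupy $O(\log^3(1/\epsilon))$ bits.

A *guess* is a value $\gamma=2^i$ with $i\in\mathbb Z$. The *$\gamma$-cell* of a point $p$ is the grid cube of side $\eta\gamma$ with index $\lfloor p/(\eta\gamma)\rfloor\in\mathbb Z^d$, and $c_\gamma(p)$ is its center. The *level* $\ell_\gamma(p)$ is the largest $j\in\{0,\dots,\Lambda\}$ such that $h_1,\dots,h_j$ all equal 1 on this index, taken modulo $\nu$. The *box* of $p$ is
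$$\mathrm{box}_\gamma(p)=c_\gamma(p)+\big(\ell_\gamma(p)+\tfrac12\big)\eta\gamma\,[-1,1]^d .$$
It contains $p$, depends only on the cell of $p$, and has diameter at most $\epsilon\gamma/16$.

The algorithm maintains a list $S$ of points with their arrival times, initially empty. A query is answered with $\Delta_S$ or with $\mathrm{rad}_S$.

```
SCAN(V, γ)
1  H = ∅;  M = ∅
2  for each p ∈ V, from the newest to the oldest
3      if diam(H) > γ return M
4      if box_γ(p) is not contained in H
5          M = M ∪ {p};  H = conv(H ∪ box_γ(p))
6  return M
```

```
UPDATE(p)
1  add p to S and remove the expired point, if present
2  if all points of S coincide, set S = {p} and return
3  a = smallest positive distance in S
4  Γ = set of guesses in [a, 2Δ_S/η];  γ⁺ = max Γ
5  p' = newest point of S at positive distance from p
6  T = {p, p'} ∪ {newest point of S in each occupied γ⁺-cell}
7  for each γ ∈ Γ
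8      T = T ∪ SCAN(S, γ)
9  S = T
```

The algorithm uses neither the intrinsic dimension nor the aspect ratio.

### 4.2 Convexly separated sequences

A sequence $x_1,\dots,x_m$ is *$\eta$-convexly separated* if each $x_i$ with $i\ge2$ is at distance at least $\eta$ from $\mathrm{conv}\{x_1,\dots,x_{i-1}\}$ (see [1]). In this subsection $\eta\in(0,1/2]$ is arbitrary. We bound the length of such a sequence by showing that each point enlarges the neighborhoods of the hull by a definite volume. The important feature of the next lemma is that the same numbers $\theta_j$ work at every scale $s$.

**Lemma 6** *Let $K'\subset\mathbb R^d$ be nonempty, compact and convex, let $\mathrm{dist}(x,K')\ge\eta$, and let $K=\mathrm{conv}(K'\cup\{x\})$. There are $\theta_1,\dots,\theta_n\in(0,1]$ such that, for every $s\ge\eta$, the set*
$$G=\{z\in B(x,2s):\ \mathrm{dist}(z,K)\le s+\eta/4<\mathrm{dist}(z,K')\}$$
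*has volume*
$$\Omega\Big(\eta\prod_{j=1}^n\max\big\{\min\{s,\eta/\theta_j\},\ s\theta_j\big\}\Big).$$

*Proof* Take $x$ as the origin, and choose a unit vector $u$ with $\langle y,u\rangle\le-\eta$ for all $y\in K'$. Define
$$\begin{aligned}U&=\{w\in u^\perp:\ |w|\le1,\ \langle y,u+w\rangle\le-\eta/2\ \text{ for all }y\in K'\},\\P&=\{p\in u^\perp:\ |\langle p,w\rangle|\le\eta/20\ \text{ for all }w\in U\}.\end{aligned}$$
The set $U$ is compact and convex, and contains a neighborhood of 0 in $u^\perp$.

*Step 1: every $p\in P$ is within $3\eta/20$ of $K$.* Let $v=au+w$ be a unit vector, with $w\in u^\perp$. Let $h=\max_{y\in K}\langle y,v\rangle\ge0$ and $t=2+2h/\eta$, so that $1\le a+t\le1+t$. For $y\in K'$,
$$\langle y,(a+t)u+w\rangle\le h-t\eta=-h-2\eta\le-(1+t)\eta/2\le-(a+t)\eta/2 .$$
Hence $w/(a+t)\in U$, and
$$\langle p,v\rangle=\langle p,w\rangle\le(1+t)\eta/20\le h+3\eta/20 .$$
Since this holds for every unit vector $v$, the claim follows.

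*Step 2: a family of points of $G$.* For $w\in\frac12U$, let $\mu=\sqrt{1-|w|^2}\ge\sqrt3/2$, and consider the unit vector $v(w)=\mu u+w$. Note that $w/\mu\in U$. Let
$$z=p+au+s\,v(w),\qquad p\in P,\quad|p|\le s/2,\quad|a|\le\eta/20 . \tag{3}$$
Then $|z|\le2s$, and $\mathrm{dist}(z,K)\le s+\eta/5$ by Step 1. For every $y\in K'$,
$$\langle z-y,v(w)\rangle=s+\mu\langle p+au-y,\ u+w/\mu\rangle\ge s+\mu\Big(\frac\eta2-\frac\eta{10}\Big)>s+\frac\eta4 .$$
Thus $z\in G$.

*Step 3: the volume of the family.* By John's theorem [11], there are $w_0\in u^\perp$ and an ellipsoid $E\subset u^\perp$ centered at 0 such that $w_0+E\subseteq U\subseteq w_0+nE$. Let $e_1,\dots,e_n$ be orthonormal axes of $E$, and let $\theta_j\in(0,1]$ be the lengths of its semi-axes. As $0\in U$, we have $w_0\in nE$, hence $U\subseteq2nE$. Therefore, every $p=\sum_jp_je_j$ with
$$|p_j|\le\frac{\min\{s,\eta/\theta_j\}}{40n^2}$$
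is allowed in (3).

Let $I$ be the set of indices with $\min\{s,\eta/\theta_j\}\ge s\theta_j$, and let $\Pi$ be the span of the $e_j$ with $j\notin I$. In (3), take $p_j=0$ for $j\notin I$, and take $w=(w_0+w')/2$ with $w'\in E\cap\Pi$. The projection of $z$ onto $\Pi$ determines $w'$, and ranges over a translate of $\frac s2(E\cap\Pi)$. For fixed $w'$, the point $z$ ranges over a box orthogonal to $\Pi$, with sides $\eta/10$ and $\min\{s,\eta/\theta_j\}/(20n^2)$ for $j\in I$. Fubini's theorem gives the bound. □

**Theorem 3** *Let $X\subset\mathbb R^d$ be $(C,D)$-doubling, with $D\in[1,d]$ and diameter at most 1. Every $\eta$-convexly separated sequence of points within distance $\sqrt d\,\eta$ of $X$ has length $O(C\eta^{-\varphi}\log(1/\eta))$. If $D$ is an integer, the length is $O(C\eta^{-\varphi})$.*

*Proof* Let $x_1,\dots,x_m$ be the sequence and $K_i=\mathrm{conv}\{x_1,\dots,x_i\}$. For $i\ge2$, apply Lemma 6 to $K_{i-1}$ and $x_i$. Write the resulting numbers as $\theta_j=\eta^{b_{ij}}$, with $b_i\in[0,\infty)^n$.

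Fix $\tau\in[0,1]$ and let $s=\eta^{1-\tau}$. The $j$-th factor in Lemma 6 equals $s\,\eta^{\min\{b_{ij},(\tau-b_{ij})_+\}}$. Since $s^n=s^{d-D}\eta^{\kappa(1-\tau)}$, the corresponding set $G_i$ has volume $\Omega(s^{d-D}\eta^{F(\tau,b_i)})$.

The sets $G_i$ are pairwise disjoint, because $\mathrm{dist}(z,K_i)$ is nonincreasing in $i$. They lie within distance $O(s)$ of $X$, which is covered by $Cs^{-D}$ balls of radius $s$. Their total volume is thus $O(Cs^{d-D})$, and
$$\sum_{i=2}^m\eta^{F(\tau,b_i)}=O(C)\qquad\text{for every }\tau\in[0,1]. \tag{4}$$

Sum (4) over the multiples of $1/\lceil\log(1/\eta)\rceil$ in $[0,1]$. The function $F$ is $2d$-Lipschitz in $\tau$, and $\min_\tau F(\tau,b_i)\le\varphi$. So each $i$ contributes at least $2^{-2d}\eta^\varphi$, which proves the first bound.

For integer $D\ge2$, sum instead over $\tau\in\{1,1/2,\dots,2^{-q}\}$, with $q=\lfloor n/\kappa\rfloor$. By Lemma 1, each $i$ contributes at least $\eta^\varphi$. For $D=1$, use $\tau=0$. □

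By (1), the set of Lemma 5, read backwards, is $\Omega(\delta)$-convexly separated. Hence, for integer $D$ and a sufficiently large constant $C$, Theorem 3 is tight up to a constant factor.

### 4.3 Algorithm analysis

Let $M_\gamma(V)$ be the output of SCAN$(V,\gamma)$, whose points we call *marked*. When the scan reaches $p$, the set $H$ is the convex hull of the boxes of *all* points of $V$ newer than $p$. Thus $p$ is marked if and only if this hull has diameter at most $\gamma$ and does not contain $\mathrm{box}_\gamma(p)$. In particular, a marked point is the newest of its cell.

**Lemma 7** *After each update, $M_\gamma(W)\subseteq S\subseteq W$ for every guess $\gamma$. Moreover,*
$$|S|\le2^d+2+\sum_{\gamma\in\Gamma_W}|M_\gamma(W)|,$$
*where $\Gamma_W$ is a set of $O(\log(\alpha_W/\epsilon))$ guesses which does not depend on the random choices.*

*Proof* We use induction on $t$. An arrival can only enlarge the hull of the boxes newer than a given point, and the expiration of older points does not affect it. Hence every point of $M_\gamma(W_t)$, except for the new point $p$, belongs to $M_\gamma(W_{t-1})$. So $M_\gamma(W)\subseteq S\subseteq W$ holds after Line 1 of UPDATE. Unmarked points do not change the state of a scan, hence at that moment $M_\gamma(S)=M_\gamma(W)$ for every $\gamma$.

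We check that no marked point is then dropped. If Line 2 applies, only $p$ is marked. Otherwise, the guesses in $\Gamma$ are handled by Line 8. For $\gamma<a$, the diameter of $H$ exceeds $\gamma$ once $p'$ has been processed, so only $p$ and $p'$ can be marked. For $\gamma>\gamma^+$, the grids are nested, so a marked point is also the newest of its $\gamma^+$-cell.

Since $\eta\gamma^+>\Delta_S$, at most $2^d$ such cells are occupied. Finally, $\Gamma$ is contained in the set $\Gamma_W$ of guesses between the smallest positive distance in $W$ and $2\Delta_W/\eta$. □

**Lemma 8** *For every outcome of the random choices, $\Delta_S$ and $\mathrm{rad}_S$ are $(1+\epsilon)$-estimates of $\Delta_W$ and $\mathrm{rad}_W$, respectively.*

*Proof* Assume $\Delta_W>0$ and take the guess $\gamma\in[2\Delta_W,4\Delta_W)$. Boxes have diameter at most $\epsilon\Delta_W/4$, so the hull of all boxes has diameter at most $\gamma$, and SCAN$(W,\gamma)$ runs to the end. Thus $W$ lies in the hull of the marked boxes. By Lemma 7, every point of $W$ is then within $\epsilon\Delta_W/4$ of $\mathrm{conv}(S)$.

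As $\Delta_W\le2\,\mathrm{rad}_W$, we obtain $\Delta_S\ge(1-\epsilon/2)\Delta_W$ and $\mathrm{rad}_S\ge(1-\epsilon/2)\mathrm{rad}_W$. The lemma follows from $S\subseteq W$ and $1-\epsilon/2\ge1/(1+\epsilon)$. □

**Lemma 9** *If $W$ is $(C,D)$-doubling, then $\mathbb E|M_\gamma(W)|=O(C\eta^{-\varphi}\log^3(1/\eta))$ for every guess $\gamma$.*

*Proof* Rescale so that $\gamma=1$, and omit the subscript. Let $V$ be the longest suffix of $W$ of diameter at most 1. All points newer than a marked point belong to $V$, so at most one marked point lies outside $V$. The others belong to the set $Z$ of points of $V$ which are the newest of their cells.

The indices of these cells differ by at most $1/\eta<\nu$ in each coordinate. Hence they are distinct modulo $\nu$, and $|Z|\le\nu^d$. Let $Z_j$ be the set of points of $Z$ of level at least $j$. Then $\mathbb E|Z_\Lambda|\le\nu^d2^{-\Lambda}=1$.

Fix a set $\mathcal U$ of $O(\nu^d)$ unit vectors such that every unit vector is within $\eta/4$ of one of them. For $0\le j<\Lambda$, $p\in Z$ and $u\in\mathcal U$, let
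$$A_j(p,u)=\{p'\in Z_j:\ p'\text{ is newer than }p,\ \langle c(p)-c(p'),u\rangle<\eta/2\}.$$
Call the random choices *bad* if some $A_j(p,u)$ has at least $\sigma$ points and is disjoint from $Z_{j+1}$. The set $A_j(p,u)$ is determined by $h_1,\dots,h_j$. Conditioned on these functions, $\sigma$ given points of it all miss $Z_{j+1}$ with probability $2^{-\sigma}$. So the choices are bad with probability at most $\Lambda\nu^d|\mathcal U|2^{-\sigma}$, which is at most $\nu^{-d}$ by the choice of $\sigma$. Bad choices therefore contribute $O(1)$ to the expectation.

Assume that the choices are not bad, and let $p\in Z$ be a marked point of level exactly $j<\Lambda$. We claim that $A_j(p,u_p)\cap Z_{j+1}=\emptyset$ for some $u_p\in\mathcal U$. This is trivial if no point of $Z_{j+1}$ is newer than $p$. Otherwise, let $K$ be the hull of the cell centers of these newer points. When $p$ is reached, $H$ contains $K+(j+\frac32)\eta[-1,1]^d$ but does not contain the box of $p$. Hence $\mathrm{dist}(c(p),K)>\eta$, and some unit vector separates $c(p)$ from $K$ with margin $\eta$. The centers are at mutual distance at most 2, so the nearest vector $u_p\in\mathcal U$ does so with margin $\eta/2$. This proves the claim, and it follows that $|A_j(p,u_p)|<\sigma$.

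Among the marked points of $Z$ of level $j$, repeatedly select the oldest remaining point $p$, and remove it together with $A_j(p,u_p)$. At least a $1/\sigma$ fraction of the points is selected. The centers of the selected points, from the newest to the oldest, are $(\eta/2)$-convexly separated, as witnessed by the vectors $u_p$. They lie within $\sqrt d\,\eta/2$ of $V$, so by Theorem 3 their number is $O(C\eta^{-\varphi}\log(1/\eta))$. Multiplying by $\sigma$ and summing over the $\Lambda$ levels gives the bound. □

The next theorem collects the properties of the algorithm. Time is measured in arithmetic operations, including floors and logarithms.

**Theorem 4** *Fix $d\ge2$, $\epsilon\in(0,1/2]$ and a stream in $\mathbb R^d$. At every time, the algorithm returns $(1+\epsilon)$-estimates of $\Delta_W$ and $\mathrm{rad}_W$. If the current window is $(C,D)$-doubling, with $D\in[1,d]$, and has aspect ratio $\alpha_W$, then the expected number of points stored after the update is*
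$$O\big(C\,\epsilon^{-\varphi(d,D)}\log^{D+3}(1/\epsilon)\,\log(\alpha_W/\epsilon)\big).$$
*An update which starts with $M\ge1$ stored points takes time $O(M^2\log(\alpha_W/\epsilon))$, plus $O(M\log(\alpha_W/\epsilon))$ evaluations of levels, and uses $O(M)$ words of temporary space. A query on $M$ stored points takes time $O(M^2)$.*

*Proof* Correctness is Lemma 8. The memory bound follows from Lemmas 7 and 9, since $\eta=\Theta(\epsilon/\log(1/\epsilon))$ and $\varphi\le D$. In SCAN, represent $H$ by the $O(M)$ corners of the marked boxes. Line 4 then amounts to $2^d$ separation problems, each a linear program in fixed dimension, which is solvable in linear time [13]. The diameter of $H$ is updated in $O(M)$ time per marked point. A diameter query examines all pairs, and the smallest enclosing ball is computable in linear time in fixed dimension [13]. □

We remark that, after scaling, the streams of Theorem 1 have integer coordinates of $O(\log\alpha)$ bits. When $\log\alpha=O(\log N)$, such a point and its age occupy $O(\log N)$ bits. In this regime Theorems 1 and 4 agree in bits, up to a factor $O(\log^{D+3}(1/\epsilon))$.

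## 5 Conclusions

We have determined the exponent of $1/\epsilon$ in the memory needed by randomized algorithms to estimate the diameter of a sliding window, for every fixed ambient dimension $d\geq 2$ and intrinsic dimension $D\in[1,d]$. For $D>1$ it is strictly smaller than the exponent $D$ of the metric coresets of [15], and it approaches $D$ as $d$ grows. For $(1+\epsilon)$-estimation of the $k$-center radius with centers in the window, the exponent $D$ is already optimal. The latter result does not cover ratio $2+\epsilon$.

It remains open whether the polylogarithmic gap for the diameter can be closed, and whether the exponent $\varphi$ can be attained with near-linear update time. We also do not know whether a deterministic algorithm can attain it while storing a number of points independent of $N$.
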